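# On the Sharp Loss of Lévy Couplings for Non-Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Lim proved that two Lévy processes with finite second moments have a coupling which is itself a Lévy process and minimizes $\mathbb E|X_t-Y_t|^2$ among Markovian couplings. We determine how much of this survives for other costs. For processes with finite $p$-th moments, we compare the smallest $L^p$ distance achieved by Lévy couplings with the smallest achieved by Feller or immersion couplings. The worst ratio is infinite for $p<1$ and bounded independently of the dimension $d$ for each $p\ge1$. In the latter range it equals $1$ exactly when $p=2$ or $d=1$. For every $d\ge2$ it is asymptotic to
$$\frac{2p}{e\log p}\qquad(p\to\infty).$$
We also classify the nonnegative continuous costs $h(x-y)$ of polynomial growth for which Lévy couplings are always optimal: $h$ must be quadratic, or a convex function of one linear form. For every other such cost, some pair of Poisson processes has no optimal Feller coupling. Finally, for a squared norm, strong duality holds for all Lévy pairs with finite second moments if and only if the norm is Euclidean.

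## 1. Introduction

A *coupling* of two Markov processes runs them on one probability space, so that their distance can be estimated path by path. A *Markovian coupling* uses the present positions to decide how the next increments are matched. An *immersion coupling* may use the whole past.

For two Lévy processes there is a simpler choice, which is to match the increments by a fixed rule and never look at the positions. The pair is then a Lévy process, and we call it a *Lévy coupling*. Such a coupling is specified by a matrix and a measure, whereas finding the best Markovian coupling is a problem of stochastic control.

Kang and Lim [9] showed that nothing is gained by looking at the positions when the cost is $\frac12|x-y|^2$. For processes with finite second moments, one Lévy coupling is optimal in the infinitesimal sense of Chen [3] and minimizes the expected cost at every time. Its initial growth rate also equals that of the unconstrained transport cost, which is part of their *strong duality* theorem. The first future direction listed in [9] is the cost $|x-y|^p$, for which the authors warn that optimal couplings may lose translation invariance.

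The main purpose of this work is to measure that loss. For processes with finite $p$-th moments, $p\ge1$, we show that any immersion coupling can be replaced by a Lévy coupling whose $L^p$ distance at a given time is larger by at most a dimension-free factor. We find the asymptotics of the best factor for $d\ge2$, including the leading constant. The extremal example is a single planar random walk run at two slightly different speeds.

A second purpose is to locate the boundary of the exact results in [9]. Among nonnegative continuous translation-invariant costs of polynomial growth, the existence and minimal growth theorems can hold only for quadratic costs and one-dimensional convex costs. Among squared norms, strong duality holds only in the Euclidean case. In particular, the two general problems posed in [9] have negative answers already for Lévy generators.

The results are stated as Theorems 2.4, 2.5 and 2.6. The plan of the paper is given at the end of Section 2.

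### List of symbols and notations

| Symbol | Meaning |
|---|---|
| $\mathcal G_p^\Lambda(\mathbb R^d)$ | Lévy generators with finite $p$-th moments |
| $\Gamma(\mathcal A,\mathcal B)$ | Feller coupling generators of $\mathcal A,\mathcal B$ |
| $\Gamma^\Lambda(\mu,\nu)$ | Couplings of the Lévy measures $\mu,\nu$ |
| $D_t$ | The difference $X_t-Y_t$ |
| $\lVert\xi\rVert_p$ | $(\mathbb E\lvert\xi\rvert^p)^{1/p}$, with $\lvert\cdot\rvert$ Euclidean |
| $\Delta_a h$ | The difference $h(\cdot+a)-h$ |
| $\varepsilon_p$ | $\log\log p/\log p$ |

## 2. Setting, Research Problems, and Main Results

### 2.1. Three classes of couplings

Let $\mathcal A,\mathcal B$ be Lévy generators on $\mathbb R^d$. When first moments are finite, we write their triplets $(\kappa,\alpha,\mu)$ and $(\zeta,\beta,\nu)$ with all jumps compensated, so that $\kappa,\zeta$ are the mean vectors.

**Definition 2.1.** An *immersion coupling* from $(x,y)$ is a pair of càdlàg processes $X,Y$ with generators $\mathcal A,\mathcal B$, started at $x,y$ and adapted to one filtration $\{\mathcal F_t\}$ satisfying the usual conditions. Each of $X_t-X_s$ and $Y_t-Y_s$ is required to be independent of $\mathcal F_s$ for $s<t$.

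A *Feller coupling* is a Feller process on $\mathbb R^{2d}$ whose transition kernels have those of $\mathcal A,\mathcal B$ as marginals. A *Lévy coupling* is a Feller coupling that is a Lévy process.

By the Markov property, every Feller coupling is an immersion coupling. By the Lévy–Khintchine formula, Lévy couplings correspond to triplets $((\kappa,\zeta),\sigma,\gamma)$, where $\sigma\ge0$ has diagonal blocks $\alpha,\beta$ and $\gamma\in\Gamma^\Lambda(\mu,\nu)$. The last condition means that $\gamma$ is a Lévy measure on $\mathbb R^{2d}$ whose marginals agree with $\mu,\nu$ on $\mathbb R^d\setminus\{0\}$.

By a *walk* we mean a compound Poisson process with finitely many jump sizes. For two walks, $\Gamma^\Lambda(\mu,\nu)$ is a compact polytope of measures on a fixed finite set. Every continuous map $z\mapsto\gamma^z\in\Gamma^\Lambda(\mu,\nu)$ defines a Feller coupling with generator
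$$\mathcal JF(x,y)=\int\big[F(x+u,y+v)-F(x,y)\big]\,\gamma^{x-y}(du,dv).\tag{2.1}$$
Indeed, this jump generator is bounded on $C_0(\mathbb R^{2d})$, and it acts as $\mathcal A$ on functions of $x$ and as $\mathcal B$ on functions of $y$. The constant maps give exactly the Lévy couplings.

### 2.2. Research problems

For $h:\mathbb R^d\to[0,\infty)$, let
$$V_h^I(T,x,y)\le V_h^F(T,x,y)\le V_h^\Lambda(T,x,y)$$
be the infima of $\mathbb Eh(D_T)$ over immersion, Feller and Lévy couplings from $(x,y)$. We write $V_p^\bullet$ when $h(z)=|z|^p$.

**Definition 2.2.** For $p>0$ and $\bullet\in\{F,I\}$, the *loss* $K^\bullet(p,d)$ is the least $K\ge1$ such that
$$V_p^\Lambda(T,x,y)^{1/p}\le K\,V_p^\bullet(T,x,y)^{1/p}$$
for all $\mathcal A,\mathcal B\in\mathcal G_p^\Lambda(\mathbb R^d)$ and all $T,x,y$. It is $\infty$ if no such $K$ exists.

The Lévy coupling is allowed to depend on $T,x,y$. Clearly $K^F\le K^I$, and by rescaling time it suffices to take $T=1$.

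**Problem 2.3.** How large is the loss?

We also recall the two problems of [9]. For a cost $c$ with optimal transport cost $\mathcal C_c$, put
$$\theta_c(x,y)=\inf_{\mathcal J\in\Gamma(\mathcal A,\mathcal B)}\liminf_{t\searrow0}\frac{e^{t\mathcal J}c(x,y)-c(x,y)}t.$$
Let $\omega_c^+(x,y)$ and $\omega_c^-(x,y)$ be the upper and lower limits, as $t\searrow0$, of
$$\frac{\mathcal C_c(\delta_xe^{t\mathcal A},\delta_ye^{t\mathcal B})-c(x,y)}t.$$
A Feller coupling $\mathcal J_*$ is *$c$-optimal* if $c$ is in its extended domain (time derivatives being taken locally uniformly) and $\mathcal J_*c=\theta_c$ everywhere. The *optimal Markovian coupling problem* asks whether such a coupling exists. The *optimality gap problem* asks whether $\theta_c$, $\omega_c^\pm$ and a dual lower bound for them all coincide.

### 2.3. Existing results

Chen [3] formulated the optimality criterion, and Zhang [14] proved existence for bounded jump generators without requiring the Feller property. Böttcher [2] gave examples of Markovian couplings of Feller processes that are not Feller. For concave costs, Kendall, Majka and Mijatović [10] found the optimal coupling of two copies of a real compound Poisson process with unimodal jumps.

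The closest results concern $c=\frac12|x-y|^2$ on $\mathcal G_2^\Lambda(\mathbb R^d)$. There Kang and Lim [9] answered both problems positively and proved $K^F(2,d)=1$. Lim and Ooi [11] improved this to $K^I(2,d)=1$. We know of no earlier bounds on the loss for $p\ne2$ and $d\ge2$.

### 2.4. Main results

**Theorem 2.4 (Sharp loss of Lévy couplings).** *Let $\bullet\in\{F,I\}$.*

*(i) As $p\to\infty$, uniformly in $d\ge2$,*
$$K^\bullet(p,d)=\frac{2p}{e\log p}\Big(1+O\Big(\frac{\log\log p}{\log p}\Big)\Big).$$
*The lower bound holds already for centered planar walks with unit steps and a common starting point.*

*(ii) For every $p\ge1$, $\sup_dK^\bullet(p,d)<\infty$.*

*(iii) For $p\ge1$, $K^\bullet(p,d)=1$ if and only if $p=2$ or $d=1$.*

*(iv) For $0<p<1$, $K^\bullet(p,d)=\infty$ in every dimension.*

Part (iii) comes from the following classification.

**Theorem 2.5 (Classification of costs).** *Let $h:\mathbb R^d\to[0,\infty)$ be continuous with polynomial growth, and let $c(x,y)=h(x-y)$. The following are equivalent.*

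*(i) Either $h$ is a polynomial of degree at most two, or $h(z)=f(\mathbf n\cdot z)$ for a unit vector $\mathbf n$ and a convex function $f$.*

*(ii) Every pair in $\mathcal G_2^\Lambda(\mathbb R^d)$ has a Lévy coupling that attains $V_h^I(T,x,y)$ for all $T,x,y$.*

*(iii) $V_h^\Lambda(1,0,0)=V_h^F(1,0,0)$ for every pair of walks.*

*(iv) Every pair of walks has a $c$-optimal Feller coupling.*

*If (i) fails, then (iv) fails for two walks with one jump size each.*

**Theorem 2.6 (Strong duality characterizes Euclidean norms).** *Let $\|\cdot\|_E$ be a norm on $\mathbb R^d$ and $c(x,y)=\frac12\|x-y\|_E^2$. Then $\omega_c^\pm=\theta_c$ for all pairs in $\mathcal G_2^\Lambda(\mathbb R^d)$ if and only if the norm comes from an inner product. For any other norm,*
$$\omega_c^-(0,0)=\omega_c^+(0,0)<\theta_c(0,0)$$
*for a standard Brownian motion and a suitable Brownian motion along a line.*

### 2.5. Discussion, methods of proof, and organization

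The upper bound averages the characteristics of a given coupling over time and over the sample space. What remains is an estimate of Rosenthal type. The order $p/\log p$ in such estimates is due to Johnson, Schechtman and Zinn [7], and for martingales to Hitczenko [4]. The factor $1/e$ is familiar from Poisson moments; see [5].

The main point is that the marginal constraints leave enough freedom to attain this bound. If one walk is faster than the other, it must sometimes jump alone. Under a Lévy coupling these lone jumps can line up, and the distance has Poisson tails. We construct a Feller coupling that chooses the direction of each lone jump, at the price of small shifts in the other jumps. It also pushes the two walks apart to distance $1/2$, so that a lone unit jump can send $D$ approximately to $-D$. This last device gives the factor $2$.

**Future directions.** We do not determine the loss at any fixed $p\ge1$ with $p\neq2$ and $d\ge2$. We also do not know whether $K^F=K^I$ in general.

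**Organization.** Sections 3 and 4 prove the upper and lower bounds in Theorem 2.4. Section 5 proves Theorem 2.5 and Theorem 2.4(iii). Section 6 proves Theorem 2.6. Two analytic lemmas are proved in the appendix.

## 3. Averaging of Immersion Couplings

Throughout this section $p\ge1$, $\mathcal A,\mathcal B\in\mathcal G_p^\Lambda(\mathbb R^d)$, and $(X,Y)$ is an immersion coupling from $(x,y)$. The process
$$M_t=D_t+(1-t)(\kappa-\zeta),\qquad0\le t\le1,$$
is a martingale, with $M_0$ deterministic and $M_1=D_1$.

### 3.1. The averaged Lévy coupling

**Lemma 3.1.** *Let $\tau\le1$ be a stopping time with $\mathbb E\tau>0$. There is a Lévy coupling from $(x,y)$ whose difference $\bar D_1$ has the law of $M_0+G+\xi$. Here $G$ is centered Gaussian, $\xi$ is an independent compensated Poisson integral with Lévy measure $\rho$, and*
$$\mathbb E|G|^2=\frac{\mathbb E\operatorname{tr}\langle M^c\rangle_\tau}{\mathbb E\tau},\qquad\int f\,d\rho=\frac1{\mathbb E\tau}\,\mathbb E\sum_{s\le\tau}f(\Delta M_s)$$
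*for every Borel $f\ge0$ with $f(0)=0$.*

*Proof.* Let $Z=(X,Y)$. For Borel sets $U\not\ni0$, define
$$\bar\sigma=\frac{\mathbb E\langle Z^c\rangle_\tau}{\mathbb E\tau},\qquad\bar\gamma(U)=\frac1{\mathbb E\tau}\,\mathbb E\sum_{s\le\tau}\mathbf 1_U(\Delta Z_s).$$
Since $X$ is a Lévy process relative to $\{\mathcal F_t\}$, we have $\langle X^c\rangle_t=\alpha t$, and its jump measure has compensator $\mu(du)\,dt$ [6, Section II.4]. The same holds for $Y$ with $\beta,\nu$. Hence $\bar\sigma\ge0$ has diagonal blocks $\alpha,\beta$, and the marginals of $\bar\gamma$ off the origin are $\mu,\nu$. The latter also implies that $\bar\gamma$ is a Lévy measure with finite first moment at infinity. The triplet $((\kappa,\zeta),\bar\sigma,\bar\gamma)$ gives the required coupling. ∎

### 3.2. A dimension-free moment bound

Write $N_m$ for a Poisson variable with mean $m$. We will use the elementary inequality
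$$r^p\le\Big(\frac p{es}\Big)^pe^{sr},\qquad r\ge0,\ s>0.\tag{3.1}$$

**Lemma 3.2.** *Let $\delta>0$ and $m\ge1$. Suppose that*
$$\mathbb E|G|^2+\int_{|w|\le\delta}|w|^2d\rho\le V,\qquad\rho\{|w|>\delta\}\le m,\qquad\int_{|w|>\delta}|w|^pd\rho\le R^p.$$
*Then*
$$\|G+\xi\|_p\le p\delta\,e^{2V/(p\delta^2)}+R\big(\|N_m\|_p+m\big).$$

*Proof.* Let $S_t$ be the centered Lévy process formed from the Gaussian part and the jumps of size at most $\delta$. Following Pinelis [12], we use the function $F(z)=\cosh(|z|/\delta)$. It is smooth, $\nabla^2F\le\delta^{-2}F\,\mathrm{Id}$, and $F(z+w)\le eF(z)$ for $|w|\le\delta$.

By Taylor's formula, the generator of $S$ applied to $F$ is at most $\frac{eV}{2\delta^2}F$. Since $S$ has all exponential moments, Dynkin's formula and Grönwall's lemma give $\mathbb EF(S_1)\le e^{2V/\delta^2}$. Now (3.1) with $s=1/\delta$ yields $\|S_1\|_p\le p\delta e^{2V/(p\delta^2)}$.

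The sum of the remaining jumps has the law of $\sum_{i\le N_m}w_i$. Here the $w_i$ are independent of each other and of $N_m$, with law $m^{-1}\rho$ on $\{|w|>\delta\}$ and the remaining mass at $0$. Thus $\|w_i\|_p\le R$. By Minkowski's inequality conditionally on $N_m$, the sum has $L^p$ norm at most $R\|N_m\|_p$. Its mean has modulus at most $Rm$. ∎

### 3.3. The upper bound

**Proposition 3.3.** *There are finite constants $C_p$, depending only on $p\ge1$, such that some Lévy coupling from $(x,y)$ satisfies $\|\bar D_1\|_p\le C_p\|D_1\|_p$. As $p\to\infty$, one may take*
$$C_p=\frac{2p}{e\log p}\big(1+O(\varepsilon_p)\big).$$

*Proof.* If $D_1=0$ almost surely, then $M\equiv0$ and Lemma 3.1 gives $\bar D_1=0$. Otherwise rescale space so that $\|M_1\|_p=1$. In particular $|M_0|\le1$.

*The case $p\ge2$.* Take $\tau=1$. Since $\mathbb E|M_1|^2\le1$, we have
$$\mathbb E|G|^2+\int|w|^2d\rho\le1.$$
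Clarkson's inequality states that
$$|z+w|^p+|z|^p\ge2|z+w/2|^p+2^{1-p}|w|^p.$$
Apply it with $z=M_s$ and $w=M_t-M_s$. Conditional Jensen gives $\mathbb E|z+w/2|^p\ge\mathbb E|z|^p$, and hence
$$\mathbb E|M_t-M_s|^p\le2^{p-1}\big(\mathbb E|M_t|^p-\mathbb E|M_s|^p\big).$$
Summing over dyadic partitions and using Fatou's lemma, we get
$$\int|w|^pd\rho=\mathbb E\sum_{s\le1}|\Delta M_s|^p\le2^p.$$

For $0<\delta\le1$, Lemma 3.2 therefore applies with $V=1$, $m=\delta^{-2}$ and $R=2$:
$$\|\bar D_1\|_p\le1+p\delta\,e^{2/(p\delta^2)}+2m+2\|N_m\|_p.$$
The choice $\delta=1$ gives a finite $C_p$. For large $p$ take $\delta=(\log p)^{-2}$, so that the first three terms are $O(p/\log^2p)$. By (3.1) with $s=\log p-5\log\log p$,
$$\|N_m\|_p\le\frac p{es}\exp\Big(\frac{me^s}p\Big)=\frac p{e\log p}\big(1+O(\varepsilon_p)\big).$$

*The case $1\le p<2$.* Take $\tau=1\wedge\inf\{t:|M_t|>2\}$. Doob's inequality gives $\mathbb P(\tau<1)\le\frac12$, so $\mathbb E\tau\ge\frac12$. Put
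$$\phi(z)=(1+|z|^2)^{p/2},\qquad Q(z,w)=\phi(z+w)-\phi(z)-\nabla\phi(z)\cdot w.$$
Differentiation gives $\nabla^2\phi(z)\ge(1+|z|^2)^{-3/2}\mathrm{Id}$.

Let $|z|\le2$; all constants below are absolute. For $|w|\le1$ the Hessian bound gives $Q\ge c_0|w|^2$. For $|w|\ge1$, convexity then gives $Q\ge c_0|w|$. In the latter range we also have $Q\ge\frac12|w|^p-C_0|w|$. Together these imply
$$Q(z,w)\ge c_1\min\{|w|^2,|w|^p\}.$$

Apply Itô's formula to $\phi(M)$ up to $\tau$, where $|M_{s-}|\le2$, and localize the stochastic integral. Every stopping time $\tau'\le1$ satisfies $\mathbb E\phi(M_{\tau'})\le\mathbb E\phi(M_1)\le2$. By monotone convergence and Lemma 3.1,
$$\mathbb E|G|^2+\int\min\{|w|^2,|w|^p\}\,d\rho\le C_1.$$
Lemma 3.2 with $\delta=1$ completes the proof. ∎

## 4. Steering of Random Walks and the Lower Bounds

### 4.1. One walk at two speeds

Identify $\mathbb R^2$ with $\mathbb C$. For $n\ge6$ and $k\in\mathbb Z/n\mathbb Z$, let
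$$e_k=e^{2\pi ik/n},\qquad\ell=|e_1-e_0|=2\sin(\pi/n)\le1.$$
Given $0<\lambda\le1$ and $L>0$, consider the walks started at $0$ with Lévy measures
$$\mu=\Big(L+\lambda+\frac\lambda n\Big)\sum_k\delta_{e_k},\qquad\nu=(L+\lambda)\sum_k\delta_{e_k}.\tag{4.1}$$
Both are centered, and their total rates differ by $\lambda$.

**Lemma 4.1.** *Let $\lambda=1/\log p$. As $p\to\infty$, every Lévy coupling of (4.1) satisfies*
$$\|D_1\|_p\ge\frac p{e\log p}\big(1-O(\varepsilon_p)\big),$$
*uniformly in $n$, $L$ and the coupling.*

*Proof.* Every $\gamma\in\Gamma^\Lambda(\mu,\nu)$ satisfies $\gamma\{v=0\}\ge\mu(\mathbb R^2)-\nu(\mathbb R^2)=\lambda$. Divide the unit circle into $m=\lceil\log p\rceil$ equal arcs. One of them, $U$, has $\gamma(U\times\{0\})\ge\lambda':=\lambda/m$. Let $\mathbf n$ be its midpoint.

Split off from $\gamma$ a measure of mass exactly $\lambda'$ on $U\times\{0\}$. This writes $D_1=D'+D''$ with independent centered summands, where
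$$\mathbf n\cdot D'\ge N_{\lambda'}\cos(\pi/m)-1.$$
By Jensen's inequality, $\|D_1\|_p\ge\|\mathbf n\cdot D'\|_p$. Take $k=\lfloor p/\log p\rfloor$. Since $\mathbb P(N_{\lambda'}=k)\ge e^{-1}(\lambda'/k)^k$,
$$\|D_1\|_p\ge\big(k\cos(\pi/m)-1\big)\exp\Big(-\frac1p-\frac kp\log\frac k{\lambda'}\Big).$$
Finally $k/\lambda'\le2p\log p$, so the exponent is at least $-1-O(\varepsilon_p)$. ∎

### 4.2. Construction of the Feller coupling

**Proposition 4.2.** *For every $p\ge1$ and $0<\lambda\le1$, there are $n$, $L$ and a Feller coupling of (4.1) such that*
$$\Big\|\sup_{t\le1}|D_t|\Big\|_p\le\frac12+4\lambda.$$

*Proof.* **Step 1: prescribing the lone jump.** For each $j$ define
$$\gamma_j=\lambda\,\delta_{(e_j,0)}+\lambda\sum_{k=0}^{n-1}\Big[\frac kn\,\delta_{(e_{j+k},\,e_{j+k+1})}+\Big(1-\frac kn\Big)\delta_{(e_{j+k+1},\,e_{j+k+1})}\Big].$$
Its second marginal gives mass $\lambda$ to every root of unity. For $1\le k\le n-1$, its first marginal gives $e_{j+k}$ the mass
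$$\lambda\Big(\frac kn+1-\frac{k-1}n\Big)=\lambda+\frac\lambda n.$$
It gives $e_j$ the mass $\lambda+\lambda(1-\frac{n-1}n)$, which is the same. So the marginals do not depend on $j$, and we may choose the direction of the lone jump freely.

**Step 2: the feedback rule.** Choose continuous functions $q_j\ge0$ on $\mathbb R^2$ with $\sum_jq_j=1$ and
$$|z|\ge\tfrac12,\quad q_j(z)>0\quad\Longrightarrow\quad\big|e_j+z/|z|\big|\le\ell.\tag{4.2}$$
For $|z|\ge\frac12$, interpolate linearly in the angle between the two roots adjacent to $-z/|z|$. For $|z|<\frac12$, use $q_j(z)=2|z|\,q_j(z/|z|)+(1-2|z|)/n$, with $q_j(0)=1/n$.

Let $\chi:\mathbb R^2\to[0,1]$ be continuous, equal to $1$ on $\{|z|\le\frac12\}$ and to $0$ on $\{|z|\ge\frac12+\ell\}$. Set
$$\gamma^z=\sum_jq_j(z)\gamma_j+L\chi(z)\sum_k\delta_{(e_k,e_{k+1})}+L\big(1-\chi(z)\big)\sum_k\delta_{(e_k,e_k)}.$$
By Step 1, $\gamma^z\in\Gamma^\Lambda(\mu,\nu)$, so (2.1) defines a Feller coupling.

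Label each jump by the term that produces it. Three kinds of jumps move $D$:

- *Lone jumps* $(e_j,0)$ have total rate $\lambda$. Their number $N_{\rm lone}$ on $[0,1]$ is Poisson with mean $\lambda$.
- *Shifts* are the other off-diagonal jumps of the $\gamma_j$. They move $D$ by $\ell$, and their number $N_{\rm shift}$ is Poisson with mean $\lambda(n-1)/2$.
- *Stirring jumps* come from the term $L\chi$. They move $D$ by $\ell$ and have total rate $Ln\chi(D)$.

**Step 3: a pathwise bound.** Call a lone jump *bad* if it starts from $|D|<\frac12$, and let $N_{\rm bad}$ count the bad jumps on $[0,1]$. Consider the excess $(|D|-\frac12-2\ell)^+$, which starts at zero.

A stirring jump starts from $|D|\le\frac12+\ell$, so it leaves the excess at zero. A lone jump from a point $z$ with $|z|\ge\frac12$ does not increase the excess, because (4.2) gives
$$|z+e_j|\le\big||z|-1\big|+\ell\le\max\{\tfrac12+\ell,\,|z|\}.$$
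A shift increases the excess by at most $\ell$, and a bad jump by at most $1$. Therefore
$$\sup_{t\le1}|D_t|\le\tfrac12+2\ell+\ell N_{\rm shift}+N_{\rm bad}.\tag{4.3}$$

**Step 4: bad jumps are rare.** Fix $n$. Since $N_{\rm bad}\le N_{\rm lone}$, (4.3) bounds $\mathbb E|D_1|^2$ uniformly in $L$. On the other hand, $D$ is a square-integrable martingale. Counting only the stirring jumps, we obtain
$$\mathbb E|D_1|^2=\mathbb E\sum_{s\le1}|\Delta D_s|^2\ge Ln\ell^2\,\mathbb E\int_0^1\mathbf 1_{\{|D_s|<1/2\}}\,ds=\frac{Ln\ell^2}\lambda\,\mathbb EN_{\rm bad}.$$
Thus $\mathbb EN_{\rm bad}\to0$ as $L\to\infty$. By Cauchy–Schwarz,
$$\mathbb EN_{\rm bad}^p\le\big(\mathbb EN_{\rm lone}^{2p}\big)^{1/2}\,\mathbb P(N_{\rm bad}\ge1)^{1/2}\longrightarrow0.$$

As $n\to\infty$, we have $\ell\to0$ and $\ell N_{\rm shift}\to\pi\lambda$ in $L^p$. Since $\pi<4$, choosing first $n$ and then $L$ large in (4.3) proves the claim. ∎

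### 4.3. Proof of Theorem 2.4(i), (ii) and (iv)

Proposition 3.3 gives (ii) and the upper bound in (i). With $\lambda=1/\log p$, Lemma 4.1 and Proposition 4.2 give
$$K^F(p,2)\ge\frac{\frac p{e\log p}\,(1-O(\varepsilon_p))}{\frac12+\frac4{\log p}}=\frac{2p}{e\log p}\big(1-O(\varepsilon_p)\big).$$
For $d>2$, place the walks in a plane and let $\gamma^z$ depend on the projection of $z$ onto that plane. This proves (i).

For (iv), work on a coordinate axis with $\mu=\nu=L(\delta_1+\delta_{-1})$, $x=1$ and $y=0$. Under any Lévy coupling, $D_1=1+\xi'+\xi''$, where $\xi',\xi''$ are independent identically distributed integers. If $D_1=0$, exactly one of them is negative, and this has probability at most $\frac12$. Hence $V_p^\Lambda\ge\frac12$.

Now let $\gamma^z$ mix the independent and synchronous couplings, with weight $\min\{1,|z|\}$ on the former. Then $D$ is a simple random walk of rate $4L$, started at $1$ and absorbed at $0$. Since $\mathbb ED_1=1$, Hölder's inequality gives
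$$V_p^F\le\mathbb P(D_1>0)^{1-p}\longrightarrow0\qquad(L\to\infty).\qquad∎$$

**Remark 4.3.** Theorem 2.4(i) remains true with $\sup_{t\le T}|D_t|$ in place of $|D_T|$. The lower bound is unchanged, since Proposition 4.2 controls the supremum. For the upper bound, Doob's inequality and $\kappa-\zeta=\mathbb E(D_1-D_0)$ give the constant $\frac p{p-1}C_p+2$.

## 5. Classification of Costs

The classification rests on the following sign condition:
$$\text{for each }a,b\in\mathbb R^d,\text{ the function }\Delta_a\Delta_bh\text{ does not take both signs.}\tag{S}$$
We need two lemmas, whose proofs are in the appendix.

**Lemma 5.1.** *Let $g:\mathbb R^d\to\mathbb R$ be continuous. Suppose that for every $b$, the sets $\{\Delta_bg>0\}$ and $\{\Delta_bg<0\}$ have disjoint closures. Then for every $b$ one of these sets is empty.*

**Lemma 5.2.** *A continuous function $h\ge0$ satisfying (S) has the form in Theorem 2.5(i).*

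### 5.1. Proof of Theorem 2.5: sufficiency

**(i) ⇒ (ii).** For the Euclidean square this is [9, 11]. We treat both cases by the backward induction familiar from adapted transport (see [1]), followed by a passage to an infinitely divisible limit.

In the quadratic case, let $\mathcal H$ consist of $h$ plus arbitrary affine functions. In the other case, let $\mathcal H$ consist of the convex Lipschitz functions of $\mathbf n\cdot z$.

For each $t\ge0$, one coupling $\pi_t$ of $\delta_0e^{t\mathcal A}$ and $\delta_0e^{t\mathcal B}$ minimizes $\int g(z+u-v)\,d\pi$ simultaneously for all $g\in\mathcal H$ and all $z$. In the first case any optimal plan for $h(u-v)$ works, since $g(z+\cdot)-h$ is affine. In the second case any plan making $\mathbf n\cdot u$ and $\mathbf n\cdot v$ comonotone works [13, Chapter 2], and only first moments are needed.

The class $\mathcal H$ is stable under $g\mapsto\int g(\cdot+u-v)\,d\pi_t$. In an immersion coupling, the conditional law of a pair of increments given the past is a coupling of the two increment laws. Backward induction therefore gives, for $g\in\mathcal H$,
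$$\mathbb Eg(D_T)\ge\int g(x-y+u-v)\,d\pi_{n,T},\qquad\pi_{n,T}:=\pi_{1/n}^{*\lfloor nT\rfloor}*\pi_{T-\lfloor nT\rfloor/n}.\tag{5.1}$$
By monotone approximation, (5.1) holds for $g=h$ in both cases.

The measures $\pi_{1/n}^{*n}$ have fixed marginals, so a subsequence converges weakly to some $\pi$. By the limit theorem for i.i.d. arrays [8, Chapter 15], $\pi$ is infinitely divisible, and $\pi_{1/n}^{*\lfloor nT\rfloor}\to\pi^{*T}$ along this subsequence for every $T$. The last factor of $\pi_{n,T}$ tends to $\delta_0$.

The Lévy process with law $\pi$ at time $1$ is a Lévy coupling. Since $h$ is continuous and nonnegative, letting $n\to\infty$ in (5.1) shows that it attains $V_h^I(T,x,y)$ for all $T,x,y$.

**(ii) ⇒ (iii), (iv).** The first is immediate. For the second, the coupling in (ii) is a walk in $\mathbb R^{2d}$, so its extended domain contains every continuous function of polynomial growth. Subtracting $c(x,y)$, dividing by $T$ and letting $T\searrow0$ shows that it is $c$-optimal.

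### 5.2. Proof of Theorem 2.5: necessity

By Lemma 5.2, it suffices to derive (S) from each of (iii) and (iv). Write $S=\Delta_a\Delta_bh$, where we may assume $a,b\ne0$.

**(iv) ⇒ (S).** Take $\mu=\delta_a$ and $\nu=\delta_{-b}$, and let $\mathcal J$ be any Feller coupling. The pair moves before time $t$ with probability at most $2t$. Hence $\|e^{t\mathcal J}-\mathrm{Id}\|\le4t$, and $\mathcal J$ is bounded on $C_0$.

Let $r_t(x,y)$ be the probability that each coordinate has jumped exactly once by time $t$. Near any point $(x_0,y_0)$ we have $r_t=e^{t\mathcal J}F$, where $F\in C_c$ equals $1$ near $(x_0+a,y_0-b)$ and has sufficiently small support. Thus $r=\lim_{t\searrow0}r_t/t$ exists, is continuous, and takes values in $[0,1]$.

The probability that a given coordinate jumps once and the other does not jump is $t-r_t+O(t^2)$. The event that some coordinate jumps at least twice contributes $O(t^2)$ to the expected cost, by polynomial growth. Consequently
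$$\lim_{t\searrow0}\frac{e^{t\mathcal J}c-c}t(x,y)=(\Delta_ah+\Delta_bh)(x-y)+r(x,y)\,S(x-y).$$

Every constant $r\in[0,1]$ is realized by a Lévy coupling. A $c$-optimal coupling must therefore have $r=0$ where $S>0$, and $r=1$ where $S<0$. By continuity of $r$, these two sets have disjoint closures. This holds for all $a,b$, so Lemma 5.1 with $g=\Delta_ah$ gives (S). Only walks with one jump size were used, which proves the last assertion of the theorem.

**(iii) ⇒ (S).** Suppose that $S(z_+)>0>S(z_-)$. After moving $z_\pm$ slightly, we may assume that $0$, $a$, $z_+-b$ and $z_--b$ are distinct. Take
$$\mu=\delta_a+\tfrac14\big(\delta_{z_+-b}+\delta_{z_--b}\big),\qquad\nu=2\delta_{-b}.$$
For $\gamma\in\Gamma^\Lambda(\mu,\nu)$, let $P_t^\gamma$ be the semigroup of $D$. Rates and jump sizes are bounded uniformly in $\gamma$. Hence there are $T>0$ and open balls $U_\pm\ni z_\pm$ such that
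$$\pm P_t^\gamma S>0\quad\text{on }U_\pm,\qquad\text{for all }t\le T\text{ and all }\gamma.$$

By compactness and continuity, some $\gamma$ attains $V_h^\Lambda(T,0,0)$. Put $r=\gamma\{(a,-b)\}$. Then $\gamma\{(a,0)\}=1-r$ and $\gamma\{(0,-b)\}\ge\frac12$. Choose a continuous function $s$ as follows:

- If $r\le\frac12$, let $0\le s\le\frac14$ be supported in $U_-$, with $s(z_-)>0$.
- If $r>\frac12$, let $-\frac14\le s\le0$ be supported in $U_+$, with $s(z_+)<0$.

In either case
$$\gamma^z=\gamma+s(z)\big(\delta_{(a,-b)}-\delta_{(a,0)}-\delta_{(0,-b)}\big)$$
belongs to $\Gamma^\Lambda(\mu,\nu)$ and defines a Feller coupling. Since $P_t^\gamma$ commutes with translations, Dynkin's formula for this coupling, started at $(0,0)$, gives
$$\mathbb Eh(D_T)-P_T^\gamma h(0)=\int_0^T\mathbb E\big[s(D_t)\,P_{T-t}^\gamma S(D_t)\big]\,dt.$$

The expression in brackets is nonpositive, and it is negative when $D_t$ equals the chosen point $z_\pm$. That event has positive probability for every $t>0$. Indeed, $\gamma$ charges $(z_\pm-b,-b)$ or $(z_\pm-b,0)$, and these rates are unchanged in $\gamma^z$. The first jump takes $D$ from $0$ to $z_\pm$. The second does so when followed by $(0,-b)$, whose rate is at least $\frac14$.

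Hence $V_h^F(T,0,0)<V_h^\Lambda(T,0,0)$. Multiplying $\mu$ and $\nu$ by $T$ contradicts (iii). ∎

### 5.3. Proof of Theorem 2.4(iii)

For $p\ge1$, the function $|z|^p$ has the form in Theorem 2.5(i) exactly when $p=2$ or $d=1$. In these cases Section 5.1 gives $K^I(p,d)=1$; recall that first moments suffice there when $d=1$. In all other cases Theorem 2.5(iii) fails, so $K^F(p,d)>1$. ∎

## 6. The Optimality Gap for Squared Norms

### 6.1. Maximal covariance with a Brownian motion

Let $X$ be a standard Brownian motion in $\mathbb R^d$ started at $0$, and suppose $f(X_1)\in L^2$. Let $m(f)$ be the maximum of $\mathbb E[f(X_1)N]$ over all couplings of $X_1$ with a standard normal variable $N$. Let $m^I(f)$ be the supremum of $\mathbb E[f(X_1)W_1]$ over real standard Brownian motions $W$ such that $X$ and $W$ are Brownian in a common filtration.

**Lemma 6.1.** *Suppose that $f(X_1)$ has no atoms and $m^I(f)=m(f)$. Then $f$ is almost everywhere a function of one linear form.*

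*Proof.* By martingale representation, $f(X_1)=\mathbb Ef(X_1)+\int_0^1H_t\cdot dX_t$. The Kunita–Watanabe inequality gives
$$m^I(f)\le\mathbb E\int_0^1|H_t|\,dt.$$
Equality is attained by $W=\int(H/|H|)\cdot dX$, with a fixed unit vector used where $H=0$.

This $W_1$ therefore attains $m(f)$. The comonotone coupling is the unique maximizer of covariance, and $f(X_1)$ has no atoms. Hence
$$W_1=u(X_1),\qquad u=\Phi^{-1}\circ F\circ f,$$
where $F$ and $\Phi$ are the distribution functions of $f(X_1)$ and $N$.

Let $u=\sum_ku_k$ be the decomposition of $u$ by Hermite degree. Since $W_t=\mathbb E[u(X_1)\mid\mathcal F_t]$,
$$t=\mathbb EW_t^2=\sum_kt^k\,\mathbb E\,u_k(X_1)^2,\qquad0\le t\le1.$$
So $u=u_1$ is linear. Finally, $f=F^{-1}\circ\Phi\circ u$ almost everywhere, with $F^{-1}$ the quantile function. ∎

### 6.2. Proof of Theorem 2.6

For an inner product norm, the assertion is the strong duality theorem of [9] after a linear change of variables. Suppose the norm is not of this kind, and put $h=\frac12\|\cdot\|_E^2$. This convex function is differentiable almost everywhere. Set $\nabla h=0$ at the remaining points, so that $\nabla h(sx)=s\nabla h(x)$ for all real $s$.

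We first choose $b$ such that $f=b\cdot\nabla h$ is nonzero almost everywhere and is not almost everywhere linear. Euler's identity gives $x\cdot\nabla h(x)=2h(x)>0$ almost everywhere. By Fubini's theorem, the first property therefore holds for almost every $b$. The second fails only on a linear subspace. This subspace is proper, since otherwise $h$ would be a quadratic form.

The variable $f(X_1)=|X_1|\,f(X_1/|X_1|)$ has no atoms, because the radius has a density and is independent of the direction.

Moreover, $f$ is not almost everywhere of the form $\psi(\mathbf n\cdot x)$. If it were, homogeneity would give $f(\mathbf n+w)=\psi(s)/s$ for almost every $(s,w)\in\mathbb R\times\mathbf n^\perp$. Then $\psi(s)/s$ would be constant, and $f$ would be linear. Lemma 6.1 now gives
$$m^I(f)<m(f).\tag{6.1}$$

Let $\mathcal A$ generate $X$, and let $\mathcal B$ generate $Y=\eta bW$, where $\eta>0$. By Brownian scaling, the transport cost from $(0,0)$ is linear in $t$. Take $N$ attaining $m(f)$. Dominated convergence gives, as $\eta\searrow0$,
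$$\omega_c^-(0,0)=\omega_c^+(0,0)\le\mathbb Eh(X_1-\eta bN)=\mathbb Eh(X_1)-\eta\,m(f)+o(\eta).$$

On the other hand, convexity gives $h(x-\eta bw)\ge h(x)-\eta f(x)w$ wherever $h$ is differentiable at $x$. Brownian rescaling turns any Feller coupling on $[0,t]$ into an immersion coupling on $[0,1]$. Therefore
$$\theta_c(0,0)\ge\mathbb Eh(X_1)-\eta\,m^I(f).$$
By (6.1), $\omega_c^\pm(0,0)<\theta_c(0,0)$ for all sufficiently small $\eta$. ∎

## Appendix A. Differences of Constant Sign

### A.1. Proof of Lemma 5.1

We first show that $g$ is monotone on every line. Suppose not, and regard its restriction to a line as a function on $\mathbb R$. After replacing $g$ by $-g$ if necessary, there are $s_1<s_2<s_3$ with
$$\max\{g(s_1),g(s_3)\}<g(s_2).$$
Choose a level $y$ strictly between these two numbers that is not the value at any local minimum. This is possible because each local minimum value is the minimum over some interval with rational endpoints, so there are only countably many.

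Let $(s,s')$ be the component of $\{g>y\}$ containing $s_2$. Then $g(s)=g(s')=y$, and neither endpoint is a local minimum. So there are arbitrarily small $t,t'>0$ with
$$g(s'+t)<y<g(s+t),\qquad g(s-t')<y<g(s'-t').$$
For $b=s'-s$, the function $\Delta_bg$ takes both signs arbitrarily near $s$. This contradicts the hypothesis.

It follows that every set $\{g<y\}$ is open and convex, with convex complement. Unless it is empty or the whole space, it is an open half-space. These half-spaces are nested, so they share an outer normal $\mathbf n$. Then $\Delta_bg(z)>0$ forces $\mathbf n\cdot b>0$, while $\Delta_bg(z')<0$ forces $\mathbf n\cdot b<0$. The two cannot both occur. ∎

### A.2. Proof of Lemma 5.2

Let $h_\eta$ be the convolution of $h$ with a smooth nonnegative mollifier of radius $\eta$. For fixed $a,b$, all the functions $\Delta_a\Delta_bh_\eta$ have the same weak sign. Replace $(a,b)$ by $(sa,sb)$, divide by $s^2$, and let $s\to0$. Any two Hessians $H=\nabla^2h_\eta(z)$ and $H'=\nabla^2h_{\eta'}(z')$ then satisfy
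$$(a\cdot Hb)(a\cdot H'b)\ge0\qquad\text{for all }a,b.\tag{A.1}$$

If all the Hessians vanish, $h$ is affine and we are done. Otherwise fix one Hessian $H\ne0$, and let $H'$ be any other. Whenever $Hb\ne0$, (A.1) forces $H'b=\lambda(b)Hb$ with $\lambda(b)\ge0$. By symmetry of the two matrices, $\lambda(a)=\lambda(b)$ whenever $a\cdot Hb\ne0$. For fixed $b$ such $a$ are dense, so $H'=\lambda(b)H$. Thus
$$\nabla^2h_\eta=\lambda_\eta H$$
for smooth functions $\lambda_\eta\ge0$.

Suppose $H$ has rank at least two. Symmetry of third derivatives gives $\partial_k\lambda_\eta\,H_{ij}=\partial_i\lambda_\eta\,H_{kj}$. So $\nabla\lambda_\eta$ is parallel to every column of $H$, and hence vanishes. Each $h_\eta$ is then a polynomial of degree at most two, and so is the locally uniform limit $h$.

Suppose instead that $H$ is a multiple of $\mathbf n\mathbf n^\top$. Then $h_\eta$ is affine on every line orthogonal to $\mathbf n$. Being nonnegative, it is constant on such lines. So $h_\eta(z)=f_\eta(\mathbf n\cdot z)$, with $f_\eta$ convex or concave. A nonnegative concave function on $\mathbb R$ is constant, so $f_\eta$ is convex in either case. Letting $\eta\to0$ completes the proof. ∎
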